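\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LH}{\mathcal{L}_{\mathrm{H}}}
\newcommand{\LO}{\mathcal{L}_{\mathrm{O}}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive Thermostats for Nongradient Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive thermostats remove random errors of unknown size from a force, provided that the mean force is a gradient. We remove this proviso. For an arbitrary sufficiently smooth force field on a periodic box, perturbed by white noise of unknown amplitude, we construct an extended Langevin dynamics whose time averages give, almost surely, the exact Gibbs averages for the conservative part of the force. The force is evaluated only along the trajectory, the feedback gain is an arbitrary constant, and the nonconservative part need not be small. The error after time $T$ is of order $T^{-1/2}$, as for a gradient force, although the thermostat has infinitely many noiseless variables and no spectral gap. Time correlations of the conservative system are recovered as a thermal mass grows. We also show that finitely many variables cannot suffice for a thermostat of the usual product form. The convergence proof rests on an explicit solution of a twisted divergence equation which is holomorphic in the twisting field.
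\end{abstract}

\section{Introduction}

A thermostat turns a force into a sampler for the Gibbs distribution of the underlying potential. In many computations, however, the available force has no potential. This happens in
\begin{itemize}
\item multiscale schemes which mix the forces of two levels of theory~\cite{Mones};
\item ab initio molecular dynamics with approximately computed forces (see the discussion in~\cite{LMM});
\item machine-learned models which predict forces directly, without differentiating an energy~\cite{Bigi,Ananth}.
\end{itemize}
Leimkuhler and Shang~\cite{LS} studied sampling with models that are only approximately gradient systems, in the case where the discrepancy is white noise. They pointed out that the classical methods depend on the gradient structure, because this is what makes the stationary Fokker--Planck equation solvable. The subject of this article is a discrepancy which is systematic, so that even the mean force is not a gradient.

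\subsection{Adaptive Thermostats}

Positions $q$ lie in the periodic box $\T^d=\R^d/\Z^d$, and the masses and the temperature are set to one. For a potential $U$ we write $\bar\rho\propto e^{-U}$ for the Gibbs density and $\langle\phi\rangle=\int\phi\,\bar\rho\,\dd q$. The adaptive Langevin (Ad-Langevin) thermostat~\cite{JL,Ding,LS} is
\begin{equation}\label{eq:adl}
\dd q=p\,\dd t,\qquad
\dd p=-\nabla U(q)\,\dd t-\xi p\,\dd t+\sigma\,\dd W,\qquad
\dd\xi=\mu^{-1}(|p|^2-d)\,\dd t .
\end{equation}
The term $\sigma\,\dd W$ combines the noise in the force with any noise added on purpose, and $\sigma>0$ is unknown. The invariant density is proportional to
\[
\exp\left(-U(q)-\tfrac12|p|^2-\tfrac{\mu}{2}(\xi-\gamma)^2\right),\qquad \gamma=\sigma^2/2 .
\]
Thus the unknown quantity only shifts an auxiliary variable, and the physical variables do not feel it. Exponential convergence was proved in~\cite{Herzog,LSS}, and extensions to position-dependent noise were proposed in~\cite{CCAdL,SS}. All of these works assume that the mean force is a gradient.

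\subsection{Nonconservative Forces}

Suppose now that the mean force is
\[
F=-\nabla U+b,
\]
where we can evaluate $F$ but know neither $U$ nor $b$. An error which is itself a gradient cannot be distinguished from a change of potential. We must therefore prescribe a space of errors, containing no gradient, in which $b$ is to lie. This space may be spanned by a few fields suggested by the application. It may also consist of all divergence-free fields, and then every smooth $F$ is allowed, by the Helmholtz--Hodge decomposition. In that case $-\nabla U$ is the gradient closest to $F$ in $L^2(\dd q)$. In particular it is at least as close as $F$, in that norm, to any conservative force which $F$ was meant to approximate.

The field $b$ does work around closed loops and drives the system to a nonequilibrium steady state. Control of the temperature does not repair this. Bigi, Langer, and Ceriotti~\cite{Bigi} found that with nonconservative learned forces a global thermostat leaves different atomic species at different temperatures, while a strong local thermostat distorts the dynamics. They concluded that removing the heating without harming structural or dynamical observables is very difficult and perhaps impossible.

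\subsection{Sampling Methods for Nonconservative Forces}

The remedy proposed in~\cite{Bigi} is to call a conservative model every few steps, which requires that such a model be available. Leli\`evre, Maurin, and Monmarch\'e~\cite{LMM} analyzed adaptive biasing with nonconservative forces. They used a Helmholtz projection in the reaction coordinates and obtained a bias bounded in proportion to the force error. Chor, Godec, and Raz~\cite{Chor} constructed a force which cancels the circulation in a known system coupled to several reservoirs. One could also estimate $b$ beforehand by quadrature over configuration space and subtract it, but the estimation error then remains as a bias. We know of no earlier thermostat which removes an unknown nonconservative force exactly.

We construct such a thermostat here. Its auxiliary variables record the work done along the trajectory by the possible error fields, and they exert an opposing force. We prove that, for every value of the feedback gain, time averages converge to Gibbs averages for $U$ at the rate $T^{-1/2}$. The constant does not depend on the number of auxiliary variables, which may be infinite. This gives an exact method for every force in the Sobolev space $H^s$ with $s>d+3$.

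Several ingredients are borrowed. The shift of an auxiliary variable is the mechanism of~\cite{JL,LS}, and the expansion of the unknown quantity in a basis is in the spirit of~\cite{SS}. The feedback law is of the Lyapunov type used in adaptive control~\cite{NA}. It is related to constant-current ensembles~\cite{EM} and to the current-driven auxiliary field of Maggs and Rossetto~\cite{MR}. The closest probabilistic results concern self-repelling diffusions~\cite{TTV,BG,BCG}, which also have Gaussian invariant environments; there the memory is the occupation measure, whereas here it is the current. The use of a divergence equation to control a kinetic process follows~\cite{AAMN,CLW}. The step which we believe to be new is the solution of that equation in the extended space, with bounds independent of the number of auxiliary variables (Lemmas~\ref{lem:twist} and~\ref{lem:corrector}).

Section~\ref{sec:thermostat} defines the thermostat and identifies its invariant measure. Section~\ref{sec:convergence} states and proves the convergence theorems. Section~\ref{sec:applications} applies them to finite error models and to arbitrary forces, and describes a splitting method. Section~\ref{sec:conclusions} discusses what remains open.

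\section{Adaptive Thermostats for Nonconservative Forces}\label{sec:thermostat}

As in~\cite{LS}, we look for an invariant measure which is the product of $\bar\rho$ and a law for the remaining variables. We begin by explaining why a finite number of variables is not enough for a general force.

Let $y\in\R^m$ collect the momenta and the auxiliary variables, and consider a generator
\begin{equation}\label{eq:general}
v(q,y)\cdot\nabla_q+\mathcal G+\sum_{i=1}^dF_i(q)\,\mathcal V_i .
\end{equation}
Here $\mathcal G$ and $\mathcal V_i$ are differential operators in $y$, of orders two and one, with coefficients smooth in $(q,y)$. The smooth velocity $v$ and these operators do not depend on $F$. Langevin dynamics, Nos\'e--Hoover chains, and~\eqref{eq:adl} have this form. The next statement is a version of the internal model principle of control theory~\cite{FW}.

\begin{proposition}\label{prop:nogo}
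Let $d\ge2$. Suppose that for every smooth divergence-free $b$ of mean zero there is a smooth $g_b(y)>0$ such that, for all smooth $U$, the function $e^{-U(q)}g_b(y)$ solves the stationary Fokker--Planck equation of~\eqref{eq:general} with $F=-\nabla U+b$. Then $v\equiv0$, so the positions never move.
\end{proposition}

\begin{proof}
The equation reads
\[
(v\cdot\nabla U-\dv_q v)\,g_b+\mathcal G^\dagger g_b+\sum_i(b_i-\partial_iU)\,\mathcal V_i^\dagger g_b=0 .
\]
The value of $\nabla U$ at a given point is arbitrary, so $\mathcal V_i^\dagger g_b=v_ig_b$. It follows that
\[
b(q)\cdot v(q,y)=\dv_q v-\mathcal G^\dagger g_b/g_b .
\]
Fix $y$. The right-hand side depends on $b$ only through the derivatives of $g_b$ at $y$ up to order two. It therefore stays in a finite-dimensional space of functions of $q$. If $v(\cdot,y)\ne0$ on an open set, take infinitely many disjoint small balls in that set. In each ball choose a compactly supported divergence-free field $b$, necessarily of mean zero, with $b\cdot v\neq0$ at the center. The left-hand sides are then linearly independent, a contradiction.
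\end{proof}

\subsection{The Adaptive Work Thermostat}

An \emph{error model} is a finite or countable family of nonzero real vector fields $e_k$ on $\T^d$ with
\[
\Lambda:=\sum_k\|e_k\|_{C^3}<\infty .
\]
Throughout, we assume that
\begin{equation}\label{eq:force}
F=-\nabla U+b+\delta F,\qquad b=\sum_k\theta_ke_k,\qquad U\in C^2,\qquad |\theta|^2=\sum_k\theta_k^2<\infty .
\end{equation}
The Lipschitz field $\delta F$ is any part of the error which the model misses. The main case is $\delta F=0$. For thermal masses $\mu,\nu>0$, the \emph{adaptive work thermostat} is
\begin{equation}\label{eq:adw}
\begin{aligned}
\dd q&=p\,\dd t,\\
\dd p&=\Big(F(q)-\sum_k\zeta_ke_k(q)\Big)\dd t-\xi p\,\dd t+\sigma\,\dd W,\\
\dd\zeta_k&=\nu^{-1}e_k(q)\cdot p\,\dd t,\\
\dd\xi&=\mu^{-1}(|p|^2-d)\,\dd t .
\end{aligned}
\end{equation}
We start it from independent variables, with $q(0)$ having any bounded density and
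\begin{equation}\label{eq:init}
p(0)\sim\mathcal N(0,I),\qquad \zeta_k(0)\sim\mathcal N(0,\nu^{-1}),\qquad \xi(0)\sim\mathcal N(\gamma_0,\mu^{-1}),
\end{equation}
where $\gamma_0\in\R$ is arbitrary. The method has the following features.
\begin{enumerate}
\item[(i)] Neither the feedback nor the initialization uses $U$, $\theta$, or $\sigma$.
\item[(ii)] The correcting field at a point $x$ equals its initial value plus the memory term $\nu^{-1}\int_0^t\mathcal K(x,q(s))\,\dd q(s)$, where $\mathcal K(x,y)=\sum_ke_k(x)e_k(y)^{\mathsf T}$. It opposes any circulation which the trajectory has accumulated.
\item[(iii)] If the model is finite, $\delta F=0$, and friction and noise are switched off, then $U+|p|^2/2+\nu|\zeta-\theta|^2/2$ is conserved. The energy drift caused by $b$ has disappeared.
\end{enumerate}

\subsection{The Invariant Measure}

For the analysis we set
\[
\varepsilon=\nu^{-1/2},\qquad \eta_k=(\zeta_k-\theta_k)/\varepsilon,\qquad R_\eta=\varepsilon\sum_k\eta_ke_k .
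\]
The sequence $\eta$ lies in the Banach space with norm $\|\eta\|=\sum_k|\eta_k|\,\|e_k\|_{C^3}$. The total force in~\eqref{eq:adw} is $-\nabla U-R_\eta+\delta F$, and $\dd\eta_k=\varepsilon e_k\cdot p\,\dd t$. Thus $\theta$ enters the process $Z=(q,p,\eta,\xi)$ only through its initial law.

Let $\rho$ be the product measure under which $q\sim\bar\rho$, $\xi\sim\mathcal N(\gamma,\mu^{-1})$, and all $p_i$ and $\eta_k$ are standard normal. Since $\E e^{t|\eta_k|}\le e^{t+t^2/2}$ for $t\ge0$,
\begin{equation}\label{eq:gauss}
\int e^{t\|\eta\|}\,\dd\rho\le e^{t\Lambda+t^2\Lambda^2/2}.
\end{equation}
For a finite model and $\delta F=0$ the generator is $\LL=\LH+\gamma\LO$, where
\begin{gather*}
\LH=p\cdot X-\big(\nabla U+R_\eta+(\xi-\gamma)p\big)\cdot\nabla_p+\mu^{-1}(|p|^2-d)\,\partial_\xi,\\
\LO=\Delta_p-p\cdot\nabla_p,\qquad X=\nabla_q+\varepsilon\sum_ke_k(q)\,\partial_{\eta_k}.
\end{gather*}
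The involution $\Theta(q,p,\eta,\xi)=(q,-p,\eta,2\gamma-\xi)$ preserves $\rho$ and $\LO$, and changes the sign of $\LH$.

\begin{proposition}\label{prop:inv}
System~\eqref{eq:adw} has a unique global solution from every initial state. If $\delta F=0$, the following also hold.
\begin{enumerate}
\item[(a)] Let $Z^K$ be the solution with $e_k$ replaced by zero for $k>K$ in the equations for $Z$, with the same initial state and the same $W$. Then $Z^K\to Z$ uniformly on bounded time intervals, almost surely.
\item[(b)] The measure $\rho$ is invariant.
\item[(c)] For a finite model and $Z_0\sim\rho$, the processes $(Z_{T-t})_{t\le T}$ and $(\Theta Z_t)_{t\le T}$ have the same law.
\end{enumerate}
\end{proposition}

\begin{proof}
The drift is locally Lipschitz and the noise is additive, so there is a unique local solution. The increment $\eta(t)-\eta(0)$ lies in $\ell^2$. By It\^o's formula, the drift of
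\[
U(q)-\min U+\tfrac12|p|^2+\tfrac12|\eta(t)-\eta(0)|^2_{\ell^2}+\tfrac\mu2(\xi-\gamma)^2
\]
is $(\delta F-R_{\eta(0)})\cdot p-\gamma|p|^2+d(2\gamma-\xi)$. This is at most a constant, depending on $\eta(0)$, times one plus the displayed quantity. Hence there is no explosion.

The truncated drifts have common Lipschitz constants on bounded sets, and they converge to the full drift uniformly on compact sets. Gronwall's inequality along each path gives (a).

Now take a finite model, so that $\rho\propto e^{-E}$ with $E=U+|p|^2/2+|\eta|^2/2+\mu(\xi-\gamma)^2/2$. Both $\LH E$ and the divergence of the vector field $\LH$ equal $-d(\xi-\gamma)$. The flow of $\LH$ is therefore complete and preserves $\rho$, and it is reversed by $\Theta$. The Ornstein--Uhlenbeck semigroup is symmetric in $L^2(\rho)$ and commutes with $\Theta$. Hence the splitting $e^{h\LH/2}e^{h\gamma\LO}e^{h\LH/2}$ defines a chain with properties (b) and (c). As $h\to0$ this chain converges in law to $Z$, because the coefficients are locally Lipschitz and $Z$ does not explode. This proves (b) and (c) for finite models. Part (a) extends (b) to countable models.
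\end{proof}

\section{Convergence of Ergodic Averages}\label{sec:convergence}

Invariance does not imply correct sampling. If some $e_k$ is a gradient $\nabla\psi$, for example, then $\nu\zeta_k-\psi(q)$ is conserved. We need a condition which says that the error fields are determined by their curls.

Write $(J,e)=\int_{\T^d}J\cdot e\,\dd x$, without complex conjugation. For a matrix field $M$ put $(\dv M)_i=\sum_j\partial_jM_{ij}$. Let $C^{3/2}$ denote the H\"older space $C^{1,1/2}$, and let $\Delta^{-1}$ act on the mean-zero part of its argument. We call an error model \emph{transversal} if there is a linear map $\MM$ from $C^{3/2}$ vector fields to antisymmetric matrix fields such that, for all $J$ and $k$,
\begin{equation}\label{eq:trans}
(\dv\MM J,e_k)=(J,e_k),\qquad
\|\MM J\|_{C^1}+\|\dv\MM J\|_{C^1}\le C_\MM\|J\|_{C^{3/2}} .
\end{equation}
Any subfamily of a transversal model is transversal with the same $\MM$. Section~\ref{sec:applications} verifies~\eqref{eq:trans} for every finite model whose span contains no nonzero curl-free field, and for every model of divergence-free fields with mean zero.

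\begin{theorem}\label{thm:rate}
Let the error model be transversal, and let~\eqref{eq:adw} start from~\eqref{eq:init}. For all $\nu>0$, all $\phi\in C^1(\T^d)$, and all $T\ge1$ with $T\|\delta F\|_\infty^2\le1$,
\[
\left(\E\left|\frac1T\int_0^T\phi(q(t))\,\dd t-\langle\phi\rangle\right|^2\right)^{1/2}
\le \frac{C(1+\nu)\,e^{C/\nu}}{\sqrt T}\,\|\phi\|_{C^1}.
\]
The constant $C$ depends only on $d,\sigma,\mu,\gamma_0$ and on upper bounds for $\|U\|_{C^2}$, $|\theta|$, $\Lambda$, $C_\MM$, and the density of $q(0)$. In particular, if $\delta F=0$ the estimate holds for all $T\geq1$.
\end{theorem}

\begin{theorem}\label{thm:erg}
In the same setting, let $\delta F=0$. Each of the following holds almost surely as $T\to\infty$.
\begin{enumerate}
\item[(a)] If $f(q,p)$ is integrable for the canonical distribution $\propto e^{-U(q)-|p|^2/2}$, its time average converges to its canonical average.
\item[(b)] The time average of the field $\sum_k\zeta_k(t)e_k$ converges uniformly to $b$, and that of $\xi$ converges to $\sigma^2/2$.
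\item[(c)] If $\Psi$ is a measurable functional of the path of $(q,p)$ over a window of length $\tau$, with $|\Psi|\le1$, then its average over the windows $[t,t+\tau]$, $0\le t\le T$, converges. The limit differs by at most $\Lambda\sigma^{-1}\sqrt{\tau/\nu}$ from the stationary expectation of $\Psi$ for the conservative system~\eqref{eq:adl}.
\end{enumerate}
\end{theorem}

The usual routes to such results are closed when the model is infinite. Since $\eta(t)-\eta(0)\in\ell^2$, every transition probability is singular with respect to $\rho$, so Harris' theorem does not apply. Since $\|\LL\eta_k\|_{L^2(\rho)}\le\varepsilon\|e_k\|_\infty\to0$, there is no exponential decay in $L^2(\rho)$ either. Instead we construct a corrector for each observable. We do so for finite models, with constants that survive the limit in Proposition~\ref{prop:inv}(a).

\subsection{A Twisted Divergence Equation}

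For a complex vector field $R$ define
\[
D_Ru=\dv u-R\cdot u .
\]
This operator describes the transport of mass which is multiplied by $\exp\int R\cdot\dd q$ along the way. As in Bogovski\u{\i}'s construction~\cite{Bog}, we move a source along straight segments to a base point and then average over base points. Because of the weights, a surplus is left at each base point. We absorb it with a closed current, using the fact that transport around a loop changes the mass when $R$ has curl.

\begin{lemma}\label{lem:twist}
Let the model be finite and transversal. For each $R$ in the complex span of the $e_k$ there is a linear map $\TT_R$ from $C^{3/2}$ to $C^1$ vector fields, holomorphic in $R$, such that
\[
D_R\TT_RJ=R\cdot J,\qquad \|\TT_RJ\|_{C^1}\le Ce^{C\|R\|_{C^3}}\|J\|_{C^{3/2}} .
\]
The constant $C$ depends only on $d$ and $C_\MM$.
\end{lemma}

\begin{proof}
Regard fields on $\T^d$ as periodic fields on $\R^d$, and extend $\MM$ complex linearly. Fix $\chi\in C_c^\infty(\R^d)$ with $\sum_{\ell\in\Z^d}\chi(v+\ell)=1$. Then $\int_{\R^d}\chi(v)f(y+v)\,\dd v=\int_{\T^d}f$ for periodic $f$. For $y,v\in\R^d$ let
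\[
\Phi(y,v)=\int_0^1R(y+tv)\cdot v\,\dd t .
\]

\emph{Step 1: the closed current.} Define
\[
J_y(x)=\sum_{\ell\in\Z^d}\chi(x+\ell-y)\,e^{-\Phi(y,x+\ell-y)}J(x),\qquad M_y=\MM J_y,
\]
both periodic in $x$ and $y$, and put
\[
c(y,v)=\dv_v\big(\chi(v)M_y(y+v)\big).
\]
This field has compact support in $v$, and $\dv_vc=0$ because $M_y$ is antisymmetric. Integration by parts and~\eqref{eq:trans} give
\begin{align}
\int_{\R^d}c(y,v)\cdot R(y+v)\,\dd v
&=-\int_{\T^d}\sum_{i,j}(M_y)_{ij}\,\partial_jR_i=(\dv M_y,R)=(J_y,R)\notag\\
&=\int_{\R^d}\chi(v)e^{-\Phi(y,v)}(R\cdot J)(y+v)\,\dd v .\label{eq:surplus}
\end{align}
Set
\[
S(y,v)=c(y,v)\cdot\big(R(y+v)-\nabla_v\Phi(y,v)\big)-\chi(v)e^{-\Phi(y,v)}(R\cdot J)(y+v).
\]
Since $\int c\cdot\nabla_v\Phi\,\dd v=0$, identity~\eqref{eq:surplus} says that
\begin{equation}\label{eq:zero}
\int_{\R^d}S(y,v)\,\dd v=0\qquad\text{for every }y .
\end{equation}

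\emph{Step 2: transport along segments.} Let
\[
G(x,v,t)=S(x-tv,v)\exp\Big(\int_0^tR(x-sv)\cdot v\,\dd s\Big),\qquad
u_1(x)=\int_0^1\!\!\int_{\R^d}v\,G(x,v,t)\,\dd v\,\dd t .
\]
Applying $v\cdot\nabla_x$ to the exponent gives $R(x)\cdot v-R(x-tv)\cdot v$, and applying $\partial_t$ gives $R(x-tv)\cdot v$. Hence $(v\cdot\nabla_x-R(x)\cdot v)G=-\partial_tG$. By~\eqref{eq:zero} and $\int\chi=1$,
\begin{align*}
D_Ru_1(x)&=-\int_{\R^d}(Se^{\Phi})(x-v,v)\,\dd v\\
&=(R\cdot J)(x)+\int_{\R^d}\big[e^\Phi c\cdot(\nabla_v\Phi-R(x))\big](x-v,v)\,\dd v .
\end{align*}
Because $\dv_vc=0$, the last integral equals $D_Ru_2(x)$, where
\[
u_2(x)=\int_{\R^d}(e^\Phi c)(y,x-y)\,\dd y=\int_{\R^d}(e^\Phi c)(x-v,v)\,\dd v .
\]
Both $u_1$ and $u_2$ are periodic, and $\TT_RJ:=u_1-u_2$ solves the equation.

\emph{Step 3: bounds.} Only $v$ in the support of $\chi$ occurs, and there $\|\Phi\|_{C^3}\le C\|R\|_{C^3}$. The scalar factor in $J_y$ is $C^3$ in $(y,x)$, so $y\mapsto J_y$ is a $C^1$ map into $C^{3/2}$. By~\eqref{eq:trans}, $y\mapsto M_y$ and $y\mapsto\dv M_y$ are $C^1$ maps into $C^1$. Therefore
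\[
c(y,v)=M_y(y+v)\nabla\chi(v)+\chi(v)(\dv M_y)(y+v)
\]
and $S$ are $C^1$ in $(y,v)$, and $u_1,u_2$ are $C^1$ in $x$. At each stage the norm is at most $Ce^{C\|R\|_{C^3}}\|J\|_{C^{3/2}}$. The construction uses only bounded multilinear maps and exponentials, so it is holomorphic in $R$.
\end{proof}

\subsection{Construction of the Corrector}

Lemma~\ref{lem:twist} treats $R$ as frozen, whereas $R_\eta$ changes as $q$ moves. Holomorphy lets us account for this exactly. We add an independent imaginary copy of $\eta$ and average over it, which is the classical formula for Wick ordering~\cite{Janson}. From now on $\|\cdot\|_n$ is the norm of $L^n(\rho)$, or of $L^n$ for the stationary process.

\begin{lemma}\label{lem:corrector}
Let the model be finite and transversal. Let $\phi\in C^1(\T^d)$, let $\psi$ be a smooth real vector field, and put $V=\varepsilon^2\sum_k(e_k,\psi)^2$. There is a $C^1$ field $w(q,\eta)\in\mathbb C^d$ with
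\begin{equation}\label{eq:corrector}
X\cdot w-(\nabla U+R_\eta)\cdot w=\phi(q)\,e^{\ii(R_\eta,\psi)+V/2}-\langle\phi\rangle
\end{equation}
and, for every $n\ge2$,
\begin{equation}\label{eq:wbound}
\|w\|_n+\|Xw\|_n\le Ce^{Cn/\nu}\|\phi\|_{C^1}.
\end{equation}
Here $Xw$ is the matrix $(X_iw_j)$, and $C$ depends only on $d$, $\psi$, and bounds for $\|U\|_{C^2}$, $\Lambda$, and $C_\MM$.
\end{lemma}

\begin{proof}
For $R$ in the complex span of the $e_k$ put
\[
g=\bar\rho\,\big(\phi\,e^{\ii(R,\psi)}-\langle\phi\rangle\big),\qquad
J_0=\ii\langle\phi\rangle\,\psi\int_0^1e^{\ii t(R,\psi)}\,\dd t .
\]
Then $\int g=\langle\phi\rangle(e^{\ii(R,\psi)}-1)=(R,J_0)$, so the $C^1$ function $g-R\cdot J_0$ has mean zero. By the Schauder estimate, $u_0=\nabla\Delta^{-1}(g-R\cdot J_0)$ lies in $C^{3/2}$. Define
\[
u(\cdot\,;R)=u_0+\TT_R(u_0+J_0).
\]
By Lemma~\ref{lem:twist}, this field is holomorphic in $R$ and
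\begin{equation}\label{eq:u}
D_Ru=g,\qquad \|u(\cdot\,;R)\|_{C^1}\le Ce^{C\|R\|_{C^3}}\|\phi\|_{C^1}.
\end{equation}
Let $\E'$ denote the average over a standard normal vector $\eta'$, and set
\[
w(q,\eta)=\bar\rho(q)^{-1}\,\E'\,u(q;R_{\eta+\ii\eta'}).
\]
For an entire function $H$ of exponential type, Gaussian integration by parts gives
\[
\E'\big[(\eta_k+\ii\eta_k')H(\eta+\ii\eta')\big]=(\eta_k-\partial_{\eta_k})\,\E'H(\eta+\ii\eta').
\]
Consequently
\begin{align*}
\bar\rho\,\big[X\cdot w-(\nabla U+R_\eta)\cdot w\big]
&=\dv_q(\bar\rho w)-\varepsilon\sum_ke_k\cdot(\eta_k-\partial_{\eta_k})(\bar\rho w)\\
&=\E'\big[D_Ru\big|_{R=R_{\eta+\ii\eta'}}\big]=\E'\big[g\big|_{R=R_{\eta+\ii\eta'}}\big].
\end{align*}
Since $\E'e^{-(R_{\eta'},\psi)}=e^{V/2}$, this is~\eqref{eq:corrector}.

It remains to bound $w$ and $Xw$. The part $\varepsilon\sum_k(e_k)_i(q)\,\partial_{\eta_k}$ of $X_i$ differentiates $u$ with respect to $R$ in the single direction $R'=\varepsilon^2\sum_k(e_k)_i(q)\,e_k$, and $\|R'\|_{C^3}\le\varepsilon^2\Lambda^2$. Cauchy's estimate for $z\mapsto u(q;R+zR')$ on the unit disc bounds this derivative by the right-hand side of the inequality in~\eqref{eq:u}, multiplied by $e^{C\varepsilon^2}$. Also $\|R_{\eta+\ii\eta'}\|_{C^3}\le\varepsilon\|\eta\|+\varepsilon\|\eta'\|$. Averaging in $\eta'$ with~\eqref{eq:gauss}, which also justifies differentiation under $\E'$, we obtain
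\[
|w|+|Xw|\le C\exp\big(C\varepsilon^2+C\varepsilon\|\eta\|\big)\|\phi\|_{C^1}.
\]
A second application of~\eqref{eq:gauss} gives~\eqref{eq:wbound}.
\end{proof}

\subsection{Order of Convergence}

The next lemma is the forward--backward martingale argument~\cite{LZ,KLO}, with the dependence on the exponent made explicit.

\begin{lemma}\label{lem:mart}
Let the model be finite, $\delta F=0$, $Z_0\sim\rho$, and $n\ge2$. Let $f_1,f_2$ be polynomials in $p$ whose coefficients are functions of $(q,\eta,\xi)$ in $L^n(\rho)$. Assume that the coefficients of $f_1$ are $C^1$ and those of $f_2$ are continuous. Then, with an absolute constant $C$,
\[
\Big\|\int_0^T(\LL f_1+\LO f_2)(Z_t)\,\dd t\Big\|_n
\le2\|f_1\|_n+C\sqrt{nT}\,\big(\sigma\|\nabla_pf_1\|_n+\sigma^{-1}\|\nabla_pf_2\|_n\big).
\]
\end{lemma}

\begin{proof}
We may assume that the functions are real. The variables $q,\eta,\xi$ have $C^1$ paths, so for $f$ of the same type as $f_1$ It\^o's formula gives
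\[
N(f):=f(Z_T)-f(Z_0)-\int_0^T\LL f(Z_t)\,\dd t=\sigma\int_0^T\nabla_pf(Z_t)\cdot\dd W .
\]
A continuous local martingale $N$ starting from zero satisfies $\|N_T\|_n\le2\sqrt n\,\|[N]_T^{1/2}\|_n$ for $n\geq2$; see~\cite{CK}. Minkowski's inequality and stationarity then give $\|N(f)\|_n\le2\sigma\sqrt{nT}\,\|\nabla_pf\|_n$. This settles the term with $f_1$.

Suppose next that the coefficients of $f_2$ are smooth and compactly supported. By Proposition~\ref{prop:inv}(c), the random variable
\[
\hat N=f_2(Z_0)-f_2(Z_T)-\int_0^T(-\LH+\gamma\LO)f_2(Z_t)\,\dd t
\]
has the same law as $N(f_2\circ\Theta)$. Since $2\gamma=\sigma^2$,
\[
\sigma^2\int_0^T\LO f_2(Z_t)\,\dd t=-N(f_2)-\hat N,
\]
and the bound follows. For general $f_2$, approximate the coefficients in $L^n(\rho)$. Both $\LO f_2$ and $\nabla_pf_2$ converge in $L^n(\rho)$, because $p$ is independent of the other variables.
\end{proof}

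\begin{proof}[Proof of Theorem~\ref{thm:rate}]
First take a finite model, $\delta F=0$, and $Z_0\sim\rho$. With $w$ from Lemma~\ref{lem:corrector}, let
\[
f_1=w\cdot p,\qquad f_2=\tfrac12\sum_{i,j}(p_ip_j-\delta_{ij})X_iw_j-\xi\,w\cdot p .
\]
Direct calculation gives
\begin{align*}
\LL f_1&=\sum_{i,j}p_ip_jX_iw_j-(\nabla U+R_\eta)\cdot w-\xi\,w\cdot p,\\
\LO f_2&=-\sum_{i,j}(p_ip_j-\delta_{ij})X_iw_j+\xi\,w\cdot p,
\end{align*}
and so
\begin{equation}\label{eq:decomp}
\LL f_1+\LO f_2=\phi(q)\,e^{\ii(R_\eta,\psi)+V/2}-\langle\phi\rangle .
\end{equation}
Take $\psi=0$ and write $Y=T^{-1}\int_0^T\phi(q(t))\,\dd t-\langle\phi\rangle$. The variables $p$ and $\xi$ are independent of $(q,\eta)$ and have $L^n$ norms at most $C\sqrt n$. Lemma~\ref{lem:mart} and~\eqref{eq:wbound} therefore yield
\begin{equation}\label{eq:stat}
\|Y\|_n\le Cn\,e^{Cn/\nu}\|\phi\|_{C^1}\,T^{-1/2}\qquad(n\ge2,\ T\ge1).
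\end{equation}
The constant is the same for all truncations of a countable model. By Proposition~\ref{prop:inv}(a) and Fatou's lemma, \eqref{eq:stat} holds for countable models too.

We now change the initial law and restore $\delta F$. Under~\eqref{eq:init}, $\eta(0)$ is a standard Gaussian sequence shifted by $-\sqrt\nu\,\theta\in\ell^2$. By the Cameron--Martin theorem, the initial law has a density $h_0$ with respect to $\rho$. By Girsanov's theorem, the law of the actual path on $[0,T]$ has the density
\[
H=h_0(Z_0)\exp\Big(\frac1\sigma\int_0^T\delta F(q)\cdot\dd W-\frac1{2\sigma^2}\int_0^T|\delta F(q)|^2\,\dd t\Big)
\]
with respect to the stationary law just considered. For $n'=n/(n-1)$, the moments of Gaussian likelihood ratios and of exponential martingales give
\[
\|H\|_{n'}\le C\exp\left(\frac{\nu|\theta|^2+\mu(\gamma-\gamma_0)^2+\sigma^{-2}T\|\delta F\|_\infty^2}{2(n-1)}\right).
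\]
Choose $n=2+\nu$, so that $\|H\|_{n'}\le C$. H\"older's inequality gives $\E|Y|^2\le\|H\|_{n'}\|Y\|_{2n}^2$ for the actual process, and~\eqref{eq:stat} completes the proof.
\end{proof}

The growth in $\nu$ comes from the initial transient. In the stationary state, \eqref{eq:stat} with $n=2$ bounds the mean square error by $C\|\phi\|_{C^1}^2/T$, uniformly in $\nu\ge1$.

This order cannot be improved for any nonconstant real $\phi\in C^2$. Indeed, replace $U$ by $U-s\phi$, express the new stationary path law by Girsanov's formula, and differentiate the mean of $Y$ at $s=0$. This gives
\[
\Var_{\bar\rho}\phi=\E\Big[Y\Big(\phi(q(0))-\langle\phi\rangle+\frac1\sigma\int_0^T\nabla\phi\cdot\dd W\Big)\Big].
\]
By the Cauchy--Schwarz inequality, the stationary error satisfies
\[
\E Y^2\ge\frac{(\Var_{\bar\rho}\phi)^2}{\Var_{\bar\rho}\phi+\sigma^{-2}T\langle|\nabla\phi|^2\rangle}.
\]

\subsection{Ergodicity and Time Correlations}

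\begin{proof}[Proof of Theorem~\ref{thm:erg}]
The initial law is absolutely continuous with respect to $\rho$, so it suffices to treat the stationary process. The variables $(q,p,R_\eta,\xi)$ form a Markov process by themselves, since $\dd R_\eta=\varepsilon^2\sum_k(e_k(q)\cdot p)\,e_k\,\dd t$. We show that this process is ergodic.

Let $\vartheta=\sqrt\mu\,(\xi-\gamma)$, and let $\mathrm{He}$ denote the probabilists' Hermite polynomials. Consider the functions
\[
f=a\,\mathrm{He}_\alpha(p)\,\mathrm{He}_m(\vartheta),\qquad a=\phi(q)e^{\ii(R_\eta,\psi)},
\]
with $\phi$ and $\psi$ smooth. The Fourier coefficients of $R_\eta$ determine it, so these functions span a dense subspace of $L^2$ of the invariant law of $(q,p,R_\eta,\xi)$. We claim that, in every truncation, $f-\int f\,\dd\rho=\LL f_1+\LO f_2$, with the norms in Lemma~\ref{lem:mart} for $n=2$ bounded independently of the truncation.

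If $\alpha=0$ and $m=0$, multiply~\eqref{eq:decomp} by $e^{-V/2}$. If $\alpha\ne0$, take $f_1=0$ and $f_2=-f/|\alpha|$. If $\alpha=0$ and $m\ge1$, take
\[
f_1=-\frac{\sqrt\mu}{2d}\,a\,(|p|^2-d)\,\mathrm{He}_{m-1}(\vartheta).
\]
The Gaussian average of $\LL f_1$ over $p$ is $a\,(\vartheta\,\mathrm{He}_{m-1}-\mathrm{He}_{m-1}')=f$. Hence $f-\LL f_1$ is a polynomial in $p$ with Gaussian mean zero, and it equals $\LO f_2$ for another polynomial $f_2$. The coefficients involve only $a$, $Xa$, $\nabla U+R_\eta$, and polynomials in $\vartheta$. Both $a$ and $Xa$ are bounded uniformly over truncations, so~\eqref{eq:gauss} completes the proof of the claim.

By Lemma~\ref{lem:mart}, Proposition~\ref{prop:inv}(a), and Fatou's lemma, the time average of each $f$ converges in $L^2$ to its mean. By density, every invariant function of the Markov semigroup is constant. The stationary process is therefore ergodic.

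Birkhoff's theorem now gives (a). Its vector-valued form gives (b), because $\sum_k\zeta_ke_k-b=R_\eta$ is integrable in $C^3$ and has mean zero. It also shows that the limit in (c) is the stationary expectation of $\Psi$.

Finally, compare the stationary paths of $(q,p,\xi)$ in~\eqref{eq:adw} and~\eqref{eq:adl}. They have the same initial law, independent of $\eta(0)$. Given $\eta(0)$, their drifts differ by $R_{\eta(t)}(q(t))$, an adapted functional of the path. By Girsanov's theorem, the relative entropy of the first path law on $[0,\tau]$ with respect to the second is at most
\[
\frac1{2\sigma^2}\,\E\int_0^\tau|R_{\eta(t)}(q(t))|^2\,\dd t=\frac{\tau}{2\sigma^2\nu}\sum_k\langle|e_k|^2\rangle\le\frac{\tau\Lambda^2}{2\sigma^2\nu}.
\]
Pinsker's inequality gives the bound in (c).
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Finite Error Models}

\begin{proposition}
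A finite error model is transversal if and only if its span contains no nonzero curl-free field.
\end{proposition}

\begin{proof}
A field $e$ is curl-free exactly when $(\dv M,e)=0$ for all antisymmetric $C^1$ fields $M$. If such a field lies in the span of a transversal model, then~\eqref{eq:trans} gives $(J,e)=0$ for all $J$, so $e=0$.

Conversely, choose a basis of the span from among the $e_k$. The corresponding functionals $M\mapsto(\dv M,e_k)$ are linearly independent. Hence there are smooth antisymmetric $M_l$ with $(\dv M_l,e_k)=\delta_{kl}$ on this basis, and $\MM J=\sum_l(J,e_l)M_l$ satisfies~\eqref{eq:trans}.
\end{proof}

An error with $K$ unknown coefficients is thus removed exactly by $K$ scalar variables, in any dimension and whatever the size of the coefficients.

\subsection{Arbitrary Force Fields}

\begin{corollary}\label{cor:all}
Let $s>d+3$, and let $F\in H^s(\T^d;\R^d)$ have the Helmholtz--Hodge decomposition $F=-\nabla U+b$, $\dv b=0$.
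\begin{enumerate}
\item[(a)] There is an error model, independent of $F$, for which Theorems~\ref{thm:rate} and~\ref{thm:erg} apply with $\delta F=0$ whenever $\int F\,\dd q=0$.
\item[(b)] Without the condition on the mean, there is a thermostat on $\T^{d+1}$, with an error model independent of $F$, for which a ratio of two time averages converges to $\langle\phi\rangle$ for each $\phi\in C^1$. The convergence is almost sure, and the error is $O(T^{-1/2})$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Use the fields $|\kappa|^{-s}\hat e\cos(2\pi\kappa\cdot x)$ and $|\kappa|^{-s}\hat e\sin(2\pi\kappa\cdot x)$. Here $\kappa$ runs over $\Z^d\setminus\{0\}$ up to sign, and $\hat e$ runs over an orthonormal basis of $\kappa^\perp$. We have $\Lambda<\infty$ because $s>d+3$. We have $\theta\in\ell^2$ and $U\in C^2$ because $F\in H^s$. Define
\[
(\MM J)_{ij}=\Delta^{-1}(\partial_jJ_i-\partial_iJ_j),\qquad\text{so that}\qquad
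\dv\MM J=J-\int J-\nabla\Delta^{-1}\dv J .
\]
Constants and gradients are orthogonal to divergence-free fields of mean zero, which gives the identity in~\eqref{eq:trans}. The Schauder estimate gives the bound.

(b) A constant force is curl-free, so we give it a curl by adding a coordinate $\alpha\in\T$. Fix a smooth nonconstant function $a(\alpha)$ which equals one on an open arc. For a field $f=-\nabla u+f^\perp$ on $\T^d$, with $\int u=0$ and $\dv f^\perp=0$, define a field on $\T^{d+1}$ by
\[
Lf=\big(a(\alpha)f^\perp(q),\ a'(\alpha)u(q)\big).
\]
Normalize $\int U=0$. The force $(aF,0)$, which we can evaluate, satisfies
\[
(aF,0)=-\nabla_{q,\alpha}(aU)+LF .
\]
Take $e_k=Lf_k$, where the $f_k$ are the real Fourier basis fields on $\T^d$, constants included, multiplied by $(1+|\kappa|)^{-s}$. As before, $\Lambda<\infty$ and $\theta\in\ell^2$.

To check transversality, let $J=(J_q,J_\alpha)$ and put
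\[
J_1=\int aJ_q\,\dd\alpha,\qquad J_2=\int a'J_\alpha\,\dd\alpha,\qquad
m=J_1+\nabla\Delta^{-1}(J_2-\dv J_1).
\]
Then $(J,Lf)=(J_1,f^\perp)+\int J_2u\,\dd q=(m,f)$. Let the only nonzero entries of $M=\MM J$ be $M_{i\alpha}=-M_{\alpha i}=-a'm_i/\|a'\|_{L^2}^2$. Then $\dv M=(-a''m,\ a'\dv m)/\|a'\|_{L^2}^2$, and integration by parts gives
\[
(\dv M,Lf)=(m,f^\perp)-(m,\nabla u)=(m,f).
\]
Both $m$ and $\dv m=J_2-\int J_2$ are bounded in $C^{3/2}$ by a multiple of $\|J\|_{C^{3/2}}$. This proves~\eqref{eq:trans}.

The theorems therefore apply to the potential $a(\alpha)U(q)$. If $\omega\ge0$ is smooth, nonzero, and supported in the arc, they show that
\[
\int_0^T\phi(q(t))\,\omega(\alpha(t))\,\dd t\Big/\int_0^T\omega(\alpha(t))\,\dd t
\]
converges to $\langle\phi\rangle$ as claimed.
\end{proof}

The mean in (a) vanishes automatically for identical particles whose forces sum to zero and respect permutations.

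A run of finite length needs only finitely many variables. Discarding the modes with $|\kappa|>\kappa_0$ leaves $\|\delta F\|_\infty=O(\kappa_0^{d/2-s})$. By Theorem~\ref{thm:rate}, the error $O(T^{-1/2})$ is retained with $O(T^{d/(2s-d)})$ modes. For analytic $F$, $O((\log T)^d)$ modes suffice.

\subsection{Numerical Methods}

For a finite model, the splitting of~\cite{LS} extends to~\eqref{eq:adw}. The pieces O and D are unchanged, the piece B uses the corrected force, and the piece A has the exact flow
\[
q\mapsto q+hp,\qquad \zeta_k\mapsto\zeta_k+\nu^{-1}\int_0^he_k(q+tp)\cdot p\,\dd t .
\]
The integral is elementary for Fourier modes. The resulting BADODAB scheme still uses one evaluation of $F$ per step.

If $F$ can be evaluated without noise and $\delta F=0$, a Metropolis correction is available even though $U$ is unknown. The maps A and B preserve volume, and any number of BAB steps is reversible under $p\mapsto-p$. Along the resulting polygonal path, $\nu\,\theta\cdot\Delta\zeta=\int b\cdot\dd q$, where $\Delta$ now denotes the increment. The change of $E=U+|p|^2/2+\nu|\zeta-\theta|^2/2$ is therefore
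\[
\Delta E=\Delta\Big(\tfrac12|p|^2+\tfrac\nu2|\zeta|^2\Big)-\int F\cdot\dd q,
\]
in which neither $U$ nor $\theta$ appears. Provided the work integral is computed exactly, hybrid Monte Carlo~\cite{Duane} with acceptance probability $\min(1,e^{-\Delta E})$ preserves $e^{-E}$ at any stepsize.

\section{Conclusions}\label{sec:conclusions}

Exact thermostatting does not require the mean force to be a gradient. Feedback on the work done by the possible error fields moves an unknown nonconservative force into the mean of a Gaussian auxiliary field. Static averages are then exact for every thermal mass and converge at the Monte Carlo rate. Time correlations are correct up to $O(\nu^{-1/2})$. These conclusions hold in the presence of white noise of unknown amplitude, and Gibbs averages are obtained in this way for every sufficiently smooth periodic force.

The results have limits. The constants depend on the dimension, and the full Fourier model is impractical for many particles. There one would use a finite family of local fields, and Theorem~\ref{thm:rate} controls the effect of a remainder $\delta F$ only up to times of order $\|\delta F\|_\infty^{-2}$. The convergence theorems concern continuous time and nonsingular forces on a periodic box. We have neither proved convergence rates for the discrete methods nor tested them numerically. Bounds which are uniform in the number of particles, for local error models, seem to us the most useful next step.

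\end{document}
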